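# The Price of Aggregating Convex-Regularized Estimators Is Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the aggregation of $M$ estimators of an $n$-dimensional Gaussian mean when one observation serves both to compute the estimators and to combine them. For nonexpansive affine estimators, the risk of the best candidate can be matched up to $O(\sigma^2\log M)$ in every dimension. Our main result is that this guarantee fails by a power of $n$ for least squares with convex penalties, and hence for Lipschitz estimators. There are two such estimators against which every procedure has worst-case excess risk at least $c\sigma^2n^{1/8}$. With about $n^{1/8}$ estimators, the lower bound becomes $c\sigma^2n^{1/4}$. The procedure may be randomized, may output any vector, and may use unlimited computation. We also obtain a polynomial lower bound for an explicit pair of projections onto convex sets.

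## 1 Introduction

Aggregation, as formalized by Nemirovski (2000) and Tsybakov (2003), asks for one estimator that performs almost as well as the best of $M$ candidates. In the Gaussian model $y=\mu+\sigma\xi$, the aim is a *sharp oracle inequality*
$$
\mathbb E\|\hat f(y)-\mu\|^2\ \le\ \min_{j\le M}\mathbb E\|f_j(y)-\mu\|^2+\Delta\qquad\text{for all }\mu\in\mathbb R^n, \tag{1}
$$
with a small *price* $\Delta$. When the candidates do not depend on $y$, one can take $\Delta=O(\sigma^2\log M)$.

In practice the candidates are fitted on $y$. Bellec (2018) asked whether this dependence raises the price, and proved that it does not for affine candidates of bounded operator norm. Many estimators in use are instead least squares fits with a convex penalty or constraint, such as the Lasso, isotonic regression, and total variation or nuclear norm denoising. All of them are $1$-Lipschitz functions of $y$. For a fixed number of Lipschitz candidates, Bellec and Zhang (2021) obtained $\Delta=O(\sigma^2\sqrt n)$. We know of no published lower bound above $\sigma^2\log M$ for unrestricted procedures. This leaves open whether the dimension-free guarantee extends to convex-regularized estimators.

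We show that it does not, even if polylogarithmic factors in $n$ are allowed. Concretely, *(i)* two candidates can force $\Delta\ge c\sigma^2n^{1/8}$, and *(ii)* polynomially many candidates can force $\Delta\ge c\sigma^2n^{1/4}$. We do not determine the optimal exponent.

The proof uses a two-level prior. A hyper-prior chooses the index of a candidate, and $\mu$ is then drawn from a prior suited to that candidate. Each alternative prior plants a rank-one matrix slightly below its detection threshold. The data then say little about the index, although knowing the index would reduce the risk by a polynomial amount. The main work is to obtain this reduction with a convex-regularized estimator.

In the next section, we state a general lower bound and apply it to two explicit projections. In Section 3, we compress the construction with a random linear map, which gives the main theorem. Section 4 relates our analysis to earlier work, and Section 5 concludes.

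## 2 A First Polynomial Lower Bound

### 2.1 Notations and Setting

By scaling we take $\sigma=1$, so $y=\mu+\xi$ with $\xi\sim\mathcal N(0,I_n)$. The risk of a possibly randomized estimator $f$ is $R(f,\mu)=\mathbb E\|f(y)-\mu\|^2$. We call $f$ *convex-regularized* if
$$
f(y)=\operatorname*{argmin}_{x\in\mathbb R^n}\Big\{\tfrac12\|y-x\|^2+\operatorname{pen}(x)\Big\}
$$
for a proper closed convex function $\operatorname{pen}$. The projection $\operatorname{Proj}_{\mathcal C}$ onto a closed convex set is an example. For $\varepsilon\ge0$, define
$$
\Delta_\varepsilon(n,M)=\sup_{f_1,\dots,f_M}\ \inf_{\hat f}\ \sup_{\mu\in\mathbb R^n}\Big\{R(\hat f,\mu)-(1+\varepsilon)\min_{j}R(f_j,\mu)\Big\}.
$$
Here the $f_j$ are convex-regularized, and $\hat f$ is any estimator, designed with full knowledge of them. The optimal price in (1) is $\Delta_0(n,M)$.

Let $\mathrm{Sym}_N$ be the space of real symmetric $N\times N$ matrices, with the Frobenius inner product and norm $\|\cdot\|$. If $G$ is a standard Gaussian element of this space, $\sqrt{2/N}\,G$ is called a GOE matrix. We write
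$$
\mathcal S(\tau)=\{X\in\mathrm{Sym}_N:\ X\succeq0,\ \operatorname{tr}X=\tau\}.
$$
The projection of $Y$ onto $\mathcal S(\tau)$ is $(Y-\theta I)_+$, where the threshold $\theta$ makes the trace equal to $\tau$.

Throughout, $N$ is large, and $c>0$ and all implicit constants are absolute. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$. We write $Z=O_\prec(t)$ if $|Z|\le N^\alpha t$ w.o.p. for every fixed $\alpha>0$. The standard results we use are stated in the Appendix.

### 2.2 A General Lower Bound from a Hierarchy of Priors

Fix a dimension $k$ and $v\in\{0,1\}$. The reference prior is $\Pi_0=\mathcal N(0,vI_k)$. Under it, $y$ has law $Q=\mathcal N(0,(1+v)I_k)$, and the posterior mean is $f_0(y)=vy/(1+v)$.

Let $\Pi_1,\dots,\Pi_m$ be compactly supported priors, and let $f_1,\dots,f_m$ be convex-regularized estimators. Let $P_j$ be the law of $y$ under $\Pi_j$, and put
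$$
L_j=\frac{dP_j}{dQ},\qquad s_j(y)=\mathbb E_{\Pi_j}[\mu\mid y]-f_0(y)=\nabla\log L_j(y).
$$
The bound compares two quantities:
$$
\Gamma=\frac1m\sum_{j=1}^m\mathbb E_{\mu\sim\Pi_j}\big[R(f_0,\mu)-R(f_j,\mu)\big],\qquad
F=\mathbb E_Q\Big\|\frac1m\sum_{j=1}^mL_js_j\Big\|^2 .
$$
The first is the gain of the candidates over $f_0$. The second limits the gain available when the index is unknown.

For $p\in(0,\frac12]$, the hyper-prior $\pi$ gives mass $1-p$ to the index $0$ and mass $p/m$ to each other index. Let $\bar R=\mathbb E_{j\sim\pi}\mathbb E_{\mu\sim\Pi_j}R(f_j,\mu)$.

Finally, suppose $n\ge\ell k$. For $J\in\{0,\dots,m\}^\ell$, let $f_J$ apply $f_{J_t}$ to the $t$-th block of $k$ coordinates and return zero outside the $\ell$ blocks. These $(m+1)^\ell$ estimators are convex-regularized.

**Lemma 1.** *For every estimator $\hat f$ on $\mathbb R^n$ and every $\varepsilon\ge0$,*
$$
\sup_\mu\Big\{R(\hat f,\mu)-(1+\varepsilon)\min_JR(f_J,\mu)\Big\}\ \ge\ \ell\,\big(p\Gamma-2p^2F-\varepsilon\bar R\big).
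$$

*Proof.* Independently for each $t$, draw $J_t\sim\pi$ and draw the $t$-th block of $\mu$ from $\Pi_{J_t}$. Set the other coordinates to zero. The supremum is at least $\mathbb E[R(\hat f,\mu)-(1+\varepsilon)R(f_J,\mu)]$, which we may assume finite.

Discard the loss of $\hat f$ outside the blocks and treat each block separately. The other observations and the internal randomness of $\hat f$ are independent of that block, so we may condition on them. It therefore suffices to consider $\ell=1$, $n=k$, and a deterministic estimator $\hat f=f_0+h$.

Expanding the squares gives
$$
\mathbb E_{\Pi_0}[R(\hat f,\mu)-R(f_0,\mu)]=\mathbb E_Q\|h\|^2
$$
and, for $j\ge1$,
$$
\mathbb E_{\Pi_j}[R(\hat f,\mu)-R(f_0,\mu)]=\mathbb E_{P_j}\big[\|h\|^2-2\langle h,s_j\rangle\big]\ge-2\,\mathbb E_Q\langle h,L_js_j\rangle .
$$
With $V=\frac1m\sum_jL_js_j$, the average over $\pi$ is thus at least
$$
\mathbb E_Q\big[(1-p)\|h\|^2-2p\langle h,V\rangle\big]+p\Gamma-\varepsilon\bar R .
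$$
Since $1-p\ge\frac12$, the integrand is at least $-2p^2\|V\|^2$. ∎

### 2.3 Application to Two Projections

We use the following parameters in the rest of the paper:
$$
K=N^{1/4},\quad w=\frac{1}{40\sqrt N},\quad \delta=\frac{\sqrt w}{10},\quad \tau=\frac{Nw^{5/2}}4,\quad a=\frac{w^{3/2}}{400},\quad k=\lfloor(1-\delta)N\rfloor-4 .
$$
Their orders are $w\asymp K^{-2}$, $\delta\asymp\tau\asymp K^{-1}$, $a\asymp K^{-3}$ and $Na\asymp K$.

We will establish $\Gamma\ge Na/3$ and $F\le\delta^{-3/2}/m$. With $p=\min\{\frac12,\ mNa\,\delta^{3/2}/12\}$, these two bounds give
$$
p\Gamma-2p^2F\ \ge\ \frac{pNa}{6}\ \ge\ c\min\{N^{1/4},\ mN^{1/8}\}. \tag{2}
$$
The next lemma controls $F$.

**Lemma 2.** *Let $q=\langle u,u'\rangle$ for independent uniform unit vectors in $\mathbb R^N$. Then*
$$
\mathbb E\big[q^2(1-q^2)^{-(k+1)/2}\big]\le\frac{\delta^{-3/2}}N,\qquad \mathbb E\big[(1-q^2)^{-(N-3)/2}\big]\le N .
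$$

*Proof.* The density of $q$ on $[-1,1]$ is $c_N(1-q^2)^{(N-3)/2}$, where $c_N\le\sqrt{N/2\pi}$. Since $N-k-4\ge\delta N$, the first expectation is at most
$$
c_N\int_{\mathbb R}q^2e^{-\delta Nq^2/2}\,dq\le\sqrt N\,(\delta N)^{-3/2}.
$$
The second expectation equals $2c_N$. ∎

To control $\Gamma$, we show that the leading eigenvectors of a slightly subcritical spiked matrix are jointly correlated with the spike.

**Lemma 3.** *Let $W$ be a GOE matrix and $u$ an independent unit vector. For $\lambda\in[1-\delta,1]$, let $Y=W+\lambda uu^\top$, and let $X=(Y-\theta I)_+$ be its projection onto $\mathcal S(\tau)$. W.o.p., the following hold simultaneously for all such $\lambda$.*

1. *$\lambda_{\max}(Y)\le2+w/200$, and for every $t\ge w$ the matrix $Y$ has $O(Nt^{3/2})$ eigenvalues in $[2-t,\infty)$.*
2. *$2-2w\le\theta\le2-w$, $\ \|X\|_{\rm op}\le3w$, and $\|X\|^2\le a/4$.*
3. *$a\le u^\top Xu\le O(a)$.*

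*Proof.* Take $\kappa\in\{w/200,\ w/100,\ w\}$ and $z=2+\kappa$. Write $r_W(z)=u^\top(zI-W)^{-1}u$, and define $r_Y$ in the same way. By eigenvalue rigidity (Theorem 3), $\lambda_{\max}(W)\le2+\kappa/2$ w.o.p. Integrating the counting estimate of that theorem by parts gives
$$
\frac1N\operatorname{tr}(zI-W)^{-1}=\frac{z-\sqrt{z^2-4}}2+O_\prec\Big(\frac1{N\kappa}\Big),\qquad
\operatorname{tr}(zI-W)^{-2}=O(N\kappa^{-1/2})+O_\prec(\kappa^{-2}).
$$
In the eigenbasis of $W$, the vector $u$ is distributed as a normalized Gaussian vector, independent of the eigenvalues. Theorem 4 therefore gives $r_W(z)=\frac1N\operatorname{tr}(zI-W)^{-1}+O_\prec(N^{-3/8})$. Since $\sqrt\kappa\asymp N^{-1/4}$, w.o.p.
$$
1/r_W(z)=1+(1+o(1))\sqrt\kappa .
$$
The rest of the proof is deterministic on this event and the rigidity event.

Since $\lambda r_W(z)<1$, the matrix $zI-Y$ is positive definite. The Sherman–Morrison formula gives
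$$
r_Y(z)=\frac1{1-\lambda+(1+o(1))\sqrt\kappa}. \tag{3}
$$
Positive definiteness at $\kappa=w/200$ bounds $\lambda_{\max}(Y)$. By interlacing, the eigenvalue counting functions of $Y$ and $W$ differ by at most one. The semicircle density at $2-t$ is at most $\sqrt t/\pi$, and is equivalent to it as $t\downarrow0$. As $Nw^{3/2}\asymp K$ dominates the counting error, Item 1 follows.

The same estimates show that, for $t\in\{w,2w\}$,
$$
\operatorname{tr}\big(Y-(2-t)I\big)_+=\Big(\frac4{15\pi}+o(1)\Big)Nt^{5/2}.
$$
Because $\frac4{15\pi}<\frac14<2^{5/2}\frac{4}{15\pi}$, we get $\theta\in[2-2w,2-w]$. Hence $\|X\|_{\rm op}\le3w$ and $\|X\|^2\le3w\tau\le a/4$, using $Nw^2=1/1600$. This is Item 2.

For Item 3, let $\nu$ be the spectral measure of $Y$ at $u$. Put $z_1=2+w/100$ and $z_2=2+w$. By (3),
$$
r_Y(z_1)\ge\frac{5-o(1)}{\sqrt w},\qquad r_Y(z_2)\le\frac{1+o(1)}{\sqrt w}.
$$
For $x\le2-w/2$ we have $(z_1-x)^{-1}\le3(z_2-x)^{-1}$. On the support of $\nu$ we have $z_1-x\ge w/200$. It follows that
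$$
\frac{200}w\,\nu\big((2-w/2,\infty)\big)\ \ge\ r_Y(z_1)-3r_Y(z_2)\ \ge\ \frac1{\sqrt w}.
$$
Since $\theta\le2-w$, we obtain $u^\top Xu\ge\frac w2\cdot\frac{\sqrt w}{200}=a$. In the other direction,
$$
u^\top Xu\le3w\,\nu([2-2w,\infty))\le9w^2r_Y(z_2)=O(a).\qquad∎
$$

**Theorem 1.** *For all large $n$, there is a compact convex set $\mathcal C\subset\mathbb R^n$ such that, with $f_0=\operatorname{Proj}_{\{0\}}$ and $f_1=\operatorname{Proj}_{\mathcal C}$, every estimator $\hat f$ satisfies*
$$
\sup_\mu\Big\{R(\hat f,\mu)-\min_{j\in\{0,1\}}R(f_j,\mu)\Big\}\ \ge\ c\,n^{1/16}.
$$

*Proof.* Take the largest $N$ with $N(N+1)/2\le n$, and identify $\mathrm{Sym}_N$ with a coordinate subspace. Let $\mathcal C=\sqrt{N/2}\,\mathcal S(\tau)$. We apply Lemma 1 with this subspace as the only block, and with $v=0$ and $m=1$. The prior $\Pi_1$ is the law of $\mu=\sqrt{k/2}\,uu^\top$ for a uniform unit vector $u$.

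For independent $\mu,\mu'\sim\Pi_1$, Gaussian integration and Lemma 2 give
$$
F=\mathbb E\big[\langle\mu,\mu'\rangle e^{\langle\mu,\mu'\rangle}\big]=\frac k2\,\mathbb E\big[q^2e^{kq^2/2}\big]\le\frac k2\,\mathbb E\big[q^2(1-q^2)^{-k/2}\big]\le\delta^{-3/2}.
$$
The matrix $Y=\sqrt{2/N}\,y$ has the form of Lemma 3, with $\lambda=\sqrt{k/N}\in[1-\delta,1]$. Moreover $f_1(y)=\sqrt{N/2}\,X$. Thus
$$
\|\mu\|^2-\|f_1(y)-\mu\|^2=\frac N2\big(2\lambda\,u^\top Xu-\|X\|^2\big).
$$
This is at least $Na/2$ w.o.p., and is always at least $-N\tau^2/2$. So $\Gamma\ge Na/3$, and (2) gives the lower bound $cN^{1/8}$. ∎

Theorem 1 already rules out a polylogarithmic price. However, it uses about $N^2$ coordinates for a signal with $N$ degrees of freedom. We now remove this loss.

## 3 The Sketched Approach

### 3.1 Notations and Setting

Let $A_1,\dots,A_k$ be independent standard Gaussian elements of $\mathrm{Sym}_N$. They define a sketch $\mathcal A:\mathrm{Sym}_N\to\mathbb R^k$ by $(\mathcal AX)_i=\langle A_i,X\rangle$. We take $v=1$, so that $Q=\mathcal N(0,2I_k)$ and $f_0(y)=y/2$.

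To each realization of $\mathcal A$ we attach a prior and an estimator. The prior $\Pi_{\mathcal A}$ is the law of $\mu=\mathcal A(uu^\top)$ for a uniform unit vector $u$. The estimator is
$$
f_{\mathcal A}(y)=\tfrac12\Big[(1-\tau)\,y+\operatorname{Proj}_{\mathcal C}(y)\Big],\qquad \mathcal C=\mathcal A\,\mathcal S(\tau).
$$
This map is an average of two convex-regularized estimators, so it is convex-regularized by Theorem 5. We denote by $P_{\mathcal A}$, $L_{\mathcal A}$ and $s_{\mathcal A}$ the objects of Section 2.2 associated with $\Pi_{\mathcal A}$. The randomness of $\mathcal A$ only serves to prove that a hard family exists. The aggregation procedure knows the sketches.

### 3.2 General Lower Bound for Convex-Regularized Estimators

We first check that the sketched prior remains hard to exploit.

**Lemma 4.** *For every $y$ we have $\mathbb E_{\mathcal A}[L_{\mathcal A}(y)s_{\mathcal A}(y)]=0$. Moreover,*
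$$
\mathbb E_{\mathcal A}\mathbb E_Q\|L_{\mathcal A}s_{\mathcal A}\|^2\le\delta^{-3/2},\qquad
\mathbb E_{\mathcal A}\mathbb E_{P_{\mathcal A}}\|s_{\mathcal A}\|^2=O(K\log N).
$$

*Proof.* For fixed $u$, the vector $\mathcal A(uu^\top)$ is standard Gaussian. Hence $\mathbb E_{\mathcal A}L_{\mathcal A}\equiv1$, and differentiating proves the first claim.

For $\rho\in(0,1)$, let $P^\rho$ be the law of $\sqrt\rho\,\mu+\sqrt{1-\rho}\,\xi$ given $\mathcal A$. Let $L^\rho$ be its density with respect to $\gamma=\mathcal N(0,I_k)$. For fixed $u,u'$, corresponding coordinates of $\mathcal A(uu^\top)$ and $\mathcal A(u'u'^\top)$ have correlation $q^2$. With $t=\rho q^2$ and the orthonormal Hermite polynomials $\psi_j$, Mehler's formula gives
$$
\mathbb E_{\mathcal A}\big[L^\rho(x)L^\rho(x')\big]=\mathbb E_q\prod_{i=1}^k\sum_{j\ge0}t^j\psi_j(x_i)\psi_j(x_i').
$$
Under the standard normal law, $\mathbb E\psi_j^2=1$ and $\mathbb E(\psi_j')^2=j$. Therefore
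$$
\mathbb E_{\mathcal A}\mathbb E_\gamma(L^\rho)^2=\mathbb E_q(1-t)^{-k},\qquad
\mathbb E_{\mathcal A}\mathbb E_\gamma\|\nabla L^\rho\|^2=\mathbb E_q\big[kt(1-t)^{-k-1}\big]. \tag{4}
$$
We will also use Bernoulli's inequality $1-\rho q^2\ge(1-q^2)^\rho$.

At $\rho=\frac12$ we have $L_{\mathcal A}(y)=L^{\rho}(y/\sqrt2)$, and $L_{\mathcal A}s_{\mathcal A}=\nabla L_{\mathcal A}$. Equation (4) and Lemma 2 give
$$
\mathbb E_{\mathcal A}\mathbb E_Q\|L_{\mathcal A}s_{\mathcal A}\|^2\le\frac k4\,\mathbb E\big[q^2(1-q^2)^{-(k+1)/2}\big]\le\delta^{-3/2}.
$$

For the last claim, take $\rho=(1+\delta/2)/2$. The Ornstein–Uhlenbeck flow carries $P^\rho$ to $P^{1/2}$ in time $\frac12\log(1+\delta/2)$. The Fisher information of $P^{1/2}$ relative to $\gamma$ is $2\,\mathbb E_{P_{\mathcal A}}\|s_{\mathcal A}\|^2$. By Theorem 6 and Jensen's inequality,
$$
\log(1+\delta/2)\ \mathbb E_{\mathcal A}\mathbb E_{P_{\mathcal A}}\|s_{\mathcal A}\|^2
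\le\mathbb E_{\mathcal A}\operatorname{KL}(P^\rho\|\gamma)
\le\log\mathbb E_{\mathcal A}\mathbb E_\gamma(L^\rho)^2
\le\log\mathbb E(1-q^2)^{-\rho k}.
$$
Since $2\rho k\le N-3$, Lemma 2 bounds the right-hand side by $\log N$. ∎

We next show that the sketch preserves the gain. We construct a point of $\mathcal C$ from the spiked matrix of Lemma 3, and then certify that it is close to the true projection.

**Lemma 5.** *We have $\ \mathbb E_{\mathcal A}\mathbb E_{\mu\sim\Pi_{\mathcal A}}\big[R(f_0,\mu)-R(f_{\mathcal A},\mu)\big]\ge Na/3$.*

*Proof.* Condition on $u$ and write $U=uu^\top$. All estimates in Steps 1–3 hold w.o.p.

**Step 1: a spiked matrix inside the sketch.** The vector $\mu=\mathcal AU$ is standard Gaussian. So $y\sim\mathcal N(0,2I_k)$, and $\zeta=\sqrt2(\mu-y/2)$ is standard Gaussian and independent of $y$. The restriction of $\mathcal A$ to $U^\perp$ is independent of $(y,\zeta)$.

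Let $\mathcal A_0$ be the linear map that sends $U$ to $\zeta$ and agrees with $\mathcal A$ on $U^\perp$. It is a standard Gaussian map, independent of $y$. Let $\Lambda$ multiply the $U$-component of a matrix by $1/\sqrt2$ and fix $U^\perp$. Then
$$
\mathcal A=\tfrac12\,y\,\langle U,\cdot\rangle+\mathcal A_0\Lambda .
$$
Put $b=y/\|y\|$ and split the sketch into
$$
H=\mathcal A^*b,\qquad \mathcal B=(I-bb^\top)\mathcal A .
$$
Given $y$, the matrix $G=\mathcal A_0^*b$ and the map $\mathcal B_0=(I-bb^\top)\mathcal A_0$, viewed as a map into $b^\perp$, are independent and standard Gaussian. In terms of them,
$$
H=G+\Big(\tfrac12\|y\|-\big(1-\tfrac1{\sqrt2}\big)\langle G,U\rangle\Big)U,\qquad \mathcal B=\mathcal B_0\Lambda .
$$
Thus $Y=\sqrt{2/N}\,H$ equals $W+\lambda U$ for a GOE matrix $W$. Since $\|y\|=\sqrt{2k}+O_\prec(1)$,
$$
\lambda=\sqrt{k/N}+O_\prec(K^{-2})=1-\delta/2+o(\delta).
$$
Lemma 3 holds simultaneously in $\lambda$, so it applies although $\lambda$ is random. Let $X=(Y-\theta I)_+$ be the projection of $Y$ onto $\mathcal S(\tau)$. Both $X$ and $\mathcal B$ are functions of $(\mathcal A,y)$ alone.

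By Lemma 3, $\langle Y,X\rangle=(2+O(w))\tau$. Also $\|y\|=\sqrt{2N}\,(1+O(K^{-1}))$. Hence
$$
\langle H,X\rangle=\tau\|y\|+O(1),\qquad
\beta:=\sqrt{N/2}\,\big(\|y\|-\langle H,X\rangle\big)=N\big(1+O(K^{-1})\big). \tag{5}
$$

**Step 2: the rest of the sketch.** Condition also on $(y,G)$. Put $\hat X=\Lambda X/\|\Lambda X\|$ and $g=\mathcal B_0\hat X$. The vector $g$ is standard Gaussian in $b^\perp$, so $\|g\|^2=N(1+O(K^{-1}))$.

The restriction of $\mathcal B_0$ to $\hat X^\perp$ is independent of $g$. After adding one independent normal variable to the probability space, we may write
$$
\mathcal B_0^*g=\|g\|^2\hat X+\|g\|\big(G'-\langle G',\hat X\rangle\hat X\big),
$$
where $G'$ is standard Gaussian in $\mathrm{Sym}_N$ and independent of $(y,G,g)$. Since $\Lambda^2X=X-\frac12(u^\top Xu)U$, this gives
$$
\mathcal B^*\mathcal BX=\|g\|^2\Big(X-\tfrac12(u^\top Xu)U\Big)+\|g\|\,\|\Lambda X\|\,(G'+E_1), \tag{6}
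$$
where $\|E_1\|\le|\langle G',U\rangle|+|\langle G',\hat X\rangle|=O_\prec(1)$. Note that $\|g\|\,\|\Lambda X\|=O(K^{1/2})$.

We have $\mathcal BX\perp y$ and $\mathcal BU=(I-bb^\top)\mu$, so $\langle\mathcal BX,\mu-y/2\rangle=\langle\mathcal B^*\mathcal BX,U\rangle$. Equation (6) and Lemma 3 now yield
$$
\langle\mathcal BX,\mu-y/2\rangle\ge\big(\tfrac12-o(1)\big)Na,\qquad
\|\mathcal BX\|^2=\|g\|^2\|\Lambda X\|^2\le\big(\tfrac14+o(1)\big)Na . \tag{7}
$$

**Step 3: the projection is close to $\mathcal AX$.** Let
$$
Z=\mathcal A^*(y-\mathcal AX)=\beta Y-\mathcal B^*\mathcal BX .
$$
Since $\mathcal AX\in\mathcal C$, the variational inequality for projections gives
$$
\|\operatorname{Proj}_{\mathcal C}(y)-\mathcal AX\|^2\le\big\langle y-\mathcal AX,\ \operatorname{Proj}_{\mathcal C}(y)-\mathcal AX\big\rangle\le\tau\lambda_{\max}(Z)-\langle Z,X\rangle . \tag{8}
$$
Put $D=Y-X$. Its eigenvalues are those of $Y$ truncated from above at $\theta$, and $\langle D,X\rangle=\theta\tau$. By (5), (6) and Lemma 3,
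$$
Z=\beta(D+\eta W')+E_2,\qquad 0\le\eta=O(K^{-3/2}),\qquad \|E_2\|_{\rm op}=O_\prec(K).
$$
Here $W'=-\sqrt{2/N}\,G'$ is a GOE matrix and $\eta=\sqrt{N/2}\,\|g\|\,\|\Lambda X\|/\beta$. The error $E_2$ consists of three terms:

- $(\beta-\|g\|^2)X$, of operator norm $O(K^3w)=O(K)$;
- $\frac12\|g\|^2(u^\top Xu)U$, of norm $O(K)$;
- $-\|g\|\,\|\Lambda X\|E_1$, of norm $O_\prec(K^{1/2})$.

Let $\omega=K^{-6/7}$, and let $T$ be the span of the eigenvectors of $Y$ with eigenvalue at least $\theta-\omega$. By Lemma 3, $\dim T=O(N\omega^{3/2})$. The subspace $T$ is independent of $W'$. By Theorem 4, the compression of $W'$ to $T$ has operator norm $O(\omega^{3/4})$, and $\|W'\|_{\rm op}\le3$.

For a unit vector $x$ whose component in $T^\perp$ has norm $t$, it follows that
$$
x^\top(D+\eta W')x\le\theta-\omega t^2+O(\eta\,\omega^{3/4})+9\eta t .
$$
Maximizing over $t$, we obtain
$$
\lambda_{\max}(D+\eta W')\le\theta+O\big(\eta\,\omega^{3/4}+\eta^2/\omega\big)=\theta+O(K^{-15/7}).
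$$
Furthermore $\langle W',X\rangle=O_\prec(N^{-1/2}\sqrt a)=O_\prec(K^{-7/2})$. The right-hand side of (8) is thus at most
$$
\beta\tau\,O(K^{-15/7})+\beta\eta\,|\langle W',X\rangle|+2\tau\|E_2\|_{\rm op}
=O(K^{6/7})+O_\prec(K^{-1})+O_\prec(1). \tag{9}
$$

**Step 4: the gain.** Let $h=f_{\mathcal A}(y)-y/2$ and $e=h-\frac12\mathcal BX$. Since $\mathcal AX=\langle H,X\rangle b+\mathcal BX$,
$$
e=\tfrac12\big(\operatorname{Proj}_{\mathcal C}(y)-\mathcal AX\big)+\tfrac12\big(\langle H,X\rangle-\tau\|y\|\big)b .
$$
By (5), (8) and (9), $\|e\|^2=O(K^{6/7})$ w.o.p.

The norms of $h$, $e$, $\mathcal BX$ and $\mu-y/2$ are always $O(\|\mathcal A\|_{\rm op}+\|\xi\|)$, whose fourth moment is polynomial in $N$. The exceptional events therefore contribute $o(1)$ to every expectation below.

We now average over $(\mathcal A,u,\xi)$. Because $e$ is a function of $(\mathcal A,y)$, Lemma 4 gives
$$
\big|\mathbb E\langle e,\mu-y/2\rangle\big|=\big|\mathbb E\langle e,s_{\mathcal A}(y)\rangle\big|=O\Big(\sqrt{K^{6/7}\cdot K\log N}\Big)=o(K).
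$$
Using (7) and $\|h\|^2\le\frac12\|\mathcal BX\|^2+2\|e\|^2$, the expected gain is
$$
\mathbb E\big[2\langle h,\mu-y/2\rangle-\|h\|^2\big]\ \ge\ \Big(\frac12-\frac18-o(1)\Big)Na\ \ge\ \frac{Na}3 .\qquad∎
$$

Combining Lemmas 4 and 5 with the hierarchy of Section 2.2 gives our main theorem.

**Theorem 2.** *There are absolute constants $c>0$ and $N_0$ with the following property. For all positive integers $n,M,\ell,m$ with $(m+1)^\ell\le M$ and $n\ge N_0\ell$, and all $\varepsilon\ge0$,*
$$
\Delta_\varepsilon(n,M)\ \ge\ c\,\ell\,\min\Big\{\Big(\frac n\ell\Big)^{1/4},\ m\Big(\frac n\ell\Big)^{1/8}\Big\}-\frac{\varepsilon n}2 .
$$

*Proof.* Take $N=\lfloor n/\ell\rfloor$, so that $\ell k\le n$. Draw independent sketches $\mathcal A_1,\dots,\mathcal A_m$, and set $\Pi_j=\Pi_{\mathcal A_j}$ and $f_j=f_{\mathcal A_j}$.

By Lemma 5, $\mathbb E\Gamma\ge Na/3$. For each $y$, the vectors $L_j(y)s_j(y)$ are independent, and they are centered by Lemma 4. That lemma thus gives $\mathbb EF\le\delta^{-3/2}/m$.

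After averaging over the sketches, $\mu$ is standard Gaussian under every index, so $f_0$ has average risk $k/2$. Since the average gain is positive, $\mathbb E\bar R\le k/2$.

The value of $p$ in (2) is deterministic, and the bound of Lemma 1 is linear in $(\Gamma,F,\bar R)$. Hence some realization of the sketches satisfies
$$
p\Gamma-2p^2F-\varepsilon\bar R\ \ge\ c\min\{N^{1/4},\ mN^{1/8}\}-\varepsilon k/2 .
$$
Apply Lemma 1 to this realization, and repeat candidates if necessary to obtain exactly $M$ of them. ∎

Theorem 2 improves on Theorem 1 in two ways. The sketch lowers the dimension from order $N^2$ to order $N$. The hyper-prior over $m$ independent sketches divides $F$ by $m$ and leaves $\Gamma$ unchanged.

### 3.3 Specialization to the Classical Oracle Inequalities

#### 3.3.1 Any Number of Candidates

The first specialization is to be compared with the price $O(\log M)$ for affine estimators.

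**Corollary 1.** *If $2\le M\le2^{n/N_0}$, then*
$$
\Delta_0(n,M)\ge c\,n^{1/8}(\log M)^{7/8}.
$$

*Proof.* Take $m=1$ and $\ell=\lfloor\log_2M\rfloor$ in Theorem 2. ∎

#### 3.3.2 Polynomially Many Candidates

For a family of polynomial size, the affine price is $O(\log n)$, while our exponent doubles.

**Corollary 2.** *If $n\ge N_0$ and $M\ge1+n^{1/8}$, then $\Delta_0(n,M)\ge c\,n^{1/4}$. If moreover $n\le M\le2^{n/N_0}$, then*
$$
\Delta_0(n,M)\ge c\,n^{1/4}\Big(\frac{\log M}{\log n}\Big)^{3/4}.
$$

*Proof.* For the first claim, take $\ell=1$ and $m=M-1$. For the second, take $m=n-1$ and $\ell=\lfloor\log M/\log n\rfloor$. ∎

#### 3.3.3 Leading Constant $1+\varepsilon$

If the leading constant is relaxed, any dimension-free remainder must grow polynomially in $1/\varepsilon$.

**Corollary 3.** *For all sufficiently small $\varepsilon>0$ and all $M\ge2$,*
$$
\sup_n\Delta_\varepsilon(n,M)\ge c\,\varepsilon^{-1/7}\log M .
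$$

*Proof.* Let $c_0$ be the constant of Theorem 2. Take $m=1$, $\ell=\lfloor\log_2M\rfloor$, $N=\lfloor(c_0/\varepsilon)^{8/7}\rfloor$ and $n=\ell N$. Then $\varepsilon N\le c_0N^{1/8}$, so the lower bound is at least $c_0\ell N^{1/8}/2$. ∎

## 4 Discussion on Related Work

Leung and Barron (2006), Dalalyan and Salmon (2012) and Dai et al. (2014) proved sharp oracle inequalities for linear or affine candidates computed from the aggregation data. Bellec (2018, Theorem 2.1) obtained (1) with $\Delta=60\sigma^2\log M$ for all nonexpansive affine candidates. Peng (2026) showed that reusing the data also leaves the minimax rate of convex aggregation of affine estimators unchanged. Theorems 1 and 2 show that, in Bellec's result, affine maps cannot be replaced by projections onto convex sets or by convex-regularized estimators. They also rule out a single procedure with remainder $O(\sigma^2(\log M+x))$ at every confidence level $1-e^{-x}$, since such a bound integrates to (1).

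For nonlinear candidates, Baraud, Giraud and Huet (2014) and Bellec (2016) give remainders that involve the complexity of an approximating model or of a support. The closest work is that of Bellec and Zhang (2021), who select among Lipschitz estimators by Stein's unbiased risk estimate. As they observe, their $\sqrt n$ dependence is optimal among rules that return one of the candidates (Rigollet and Tsybakov, 2012). That obstruction already occurs for constant candidates, and it disappears when the candidates may be mixed. Our bounds apply to every estimator.

Several ingredients of the proof have earlier sources. Lemma 1 combines the idea of the constrained risk inequality of Brown and Low (1996) with the second moment method for mixtures (Ingster and Suslina, 2003). The spectral transition in spiked models goes back to Baik, Ben Arous and Péché (2005). Second moment calculations below the threshold appear in Montanari, Reichman and Zeitouni (2015) and Perry et al. (2018), and, for random measurements, in Mondelli and Montanari (2019). The Gaussian conditioning in Lemma 5 is the technique of Bolthausen (2014) and Bayati and Montanari (2011).

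Finally, Jiang and Zhang (2009) control the distance between regularized Bayes rules of univariate Gaussian mixtures by the Hellinger distance, up to logarithmic factors. Our construction relies on a different behavior in high dimension, where priors that are hard to distinguish can call for substantially different estimators.

## 5 Conclusion and Future Work

We proved that the price of a sharp oracle inequality for convex-regularized estimators is polynomial in the dimension. It is at least of order $\sigma^2n^{1/8}$ for two candidates and $\sigma^2n^{1/4}$ for polynomially many. The logarithmic price known for affine estimators therefore does not extend to this class, or to Lipschitz estimators, whatever aggregation procedure is used.

The exact exponent remains open. For two candidates, Corollary 1 and the upper bound of Bellec and Zhang place it between $1/8$ and $1/2$. Another direction is to identify the specific families, such as the Lasso with a fixed design, for which a logarithmic price is possible. Our bounds are worst-case over convex penalties and do not decide this.

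## Appendix—Mathematical Tools

**Theorem 3** (Eigenvalue rigidity; Erdős, Yau and Yin, 2012). *Let $W$ be an $N\times N$ GOE matrix. For every $\alpha>0$, w.o.p. $\|W\|_{\rm op}\le2+N^{-2/3+\alpha}$ and*
$$
\sup_{x\in\mathbb R}\Big|\#\{i:\lambda_i(W)\ge x\}-N\int_x^\infty\frac{\sqrt{(4-t^2)_+}}{2\pi}\,dt\Big|\le N^\alpha .
$$

**Theorem 4** (Gaussian concentration; Laurent and Massart, 2000; Davidson and Szarek, 2001). *Let $g$ be standard Gaussian in $\mathbb R^d$, let $r\in[0,\infty)^d$, and let $G$ be standard Gaussian in $\mathrm{Sym}_d$. For all $t>0$,*
$$
\mathbb P\Big(\Big|\sum_ir_i(g_i^2-1)\Big|>2\|r\|(\sqrt t+t)\Big)\le2e^{-t},\qquad
\mathbb P\big(\|G\|_{\rm op}>\sqrt{2d}+t\big)\le2e^{-t^2/2}.
$$

**Theorem 5** (Moreau, 1965). *A map $f:\mathbb R^n\to\mathbb R^n$ is convex-regularized if and only if it is $1$-Lipschitz and is the gradient of a convex function.*

**Theorem 6** (Entropy dissipation; see Bakry, Gentil and Ledoux, 2014, Chapter 5). *Let $\mu$ be a bounded random vector, let $\xi\sim\gamma$ be an independent standard Gaussian vector, and let $P_t$ be the law of $e^{-t}\mu+\sqrt{1-e^{-2t}}\,\xi$. For $t>0$, the relative Fisher information $I_t=\mathbb E_{P_t}\|\nabla\log(dP_t/d\gamma)\|^2$ is nonincreasing and equals $-\frac d{dt}\operatorname{KL}(P_t\|\gamma)$. In particular, $(t-s)I_t\le\operatorname{KL}(P_s\|\gamma)$ for $0<s<t$.*
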